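# A PAIRING PROOF OF THE OPTIMALITY OF LOCAL PRECISION RATES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Jiang, Liu, Zhou, and Huang (2014) gave a formula for the thresholds that maximize the pooled precision of two classifiers, when the expected number of assignments is fixed and the local precision rates (LPRs) are nondecreasing. We prove their theorem with one pointwise inequality. The candidates whose assignment is in question can be paired so that every feasible rule selects one member of each pair, and the stated rule always selects the better one. The proof needs no stationary point, Lagrange multiplier, or pooled quantile, and it does not treat ties or boundary solutions separately. It also covers LPRs with jumps, and a case in which the original formula is undefined. Under the same monotonicity assumption, we give short proofs of the extensions to any number of classes and to a fixed recall rate.

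*Key words and phrases:* Local precision rate, multi-label classification, optimization, pairing, precision-recall curve.

## 1. Introduction

In multi-label classification, an object may belong to several classes, and a separate classifier is often trained for each. Their scores need not be comparable, so the classes may require different thresholds. Jiang et al. (2014) proposed to compare the scores through the local precision rate (LPR). Their Theorem 1 identifies optimal thresholds for two classes with nondecreasing LPRs. Its proof differentiates the pooled precision and separates two cases, according to whether the derivative has a zero. The extension to more classes is indicated without details. Ho et al. (2018) and Ye et al. (2022) later adapted the method to hierarchical labels, with criteria based on the hit curve.

An LPR is a posterior probability, so the theorem belongs to the tradition of Neyman and Pearson (1933) and of the probability ranking principle (Robertson (1977)). Clémençon and Vayatis (2007, Proposition 1) gave a short proof that thresholding the posterior probability at a quantile is optimal when the proportion of positive decisions is fixed. Tasche (2018, Theorem 2.4) allowed ties at that quantile by randomizing. In resource allocation, the same reasoning appears as Gibbs' lemma and the multiplier method of Everett (1963); see Patriksson (2008). Each of these arguments compares the candidates with an auxiliary common level, which has to be fitted to the constraint.

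In this paper, we show that the theorem of Jiang et al. needs neither a common level nor a case analysis. We reverse the order of one class and compare the two classes candidate by candidate. The constraint is then built into the pairing, and the optimization reduces to choosing the larger of two numbers. The device is borrowed from discrete mathematics. Comparing an increasing list termwise with a decreasing one is the basic step of the bitonic sorter of Batcher (1968), and it also proves Proizvolov's identity (Savchev and Andreescu (2003)). We have not seen it applied to the present theorem.

Section 2 states the results and compares the argument with earlier ones, and Section 3 discusses its scope. The proofs are in the Appendix. They use only elementary calculus.

## 2. Method

### 2.1. Problem formulation and notation

For a random object and a class $k=1,\ldots,K$, let $S_k$ be the classifier score and $Q_k\in\{0,1\}$ the true label. A *rule* is a vector $\mathbf u=(u_1,\ldots,u_K)\in[0,1]^K$. It assigns the object to class $k$ when $S_k>\lambda_{k,u_k}$, where $P(S_k\le\lambda_{k,u_k})=u_k$. We call the quantile level $s$ of class $k$ a *candidate*, written $(k,s)$, and say that the rule *selects* it when $s>u_k$.

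The precision function of class $k$ is $G_k(u)=P(Q_k=1\mid S_k>\lambda_{k,u})$. The probability of a correct assignment to this class is $H_k(u)=(1-u)G_k(u)$, which is nonincreasing, with $H_k(1)=0$. The pooled precision rate is

$$
ppr=\frac{H(\mathbf u)}{K-\sum_{k}u_k},\qquad\text{where } H(\mathbf u)=\sum_{k=1}^K H_k(u_k). \tag{2.1}
$$

It is defined unless $\mathbf u=(1,\ldots,1)$. When $\sum_k u_k=c<K$ is fixed, maximizing $ppr$ is the same as maximizing $H$.

The LPR of class $k$ is $L_k=-H_k'$. We need this relation only in integrated form.

**C1** For each $k$, the function $L_k:[0,1]\to[0,\infty)$ is nondecreasing, and $H_k(u)=\int_u^1L_k(s)\,ds$ for $0\le u\le1$.

Jiang et al. assume smooth precision functions and nondecreasing LPRs. Their $L_k$ are thus continuous, and C1 holds by the fundamental theorem of calculus.

### 2.2. Optimization based on pairing

Let $K=2$ and $u_1+u_2=c$, with $0\le c<2$. The feasible values of $u_1$ form the interval $[a,b]$, where $a=\max(0,c-1)$ and $b=\min(1,c)$. Put

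$$
A=\{s\in[a,b]:L_1(s)\ge L_2(c-s)\},\qquad u^*=\inf\,(A\cup\{b\}). \tag{2.2}
$$

**Theorem 1.** *Let $K=2$, $0\le c<2$, and assume* C1. *Subject to $u_1+u_2=c$, the choice $u_1=u^*$ maximizes $ppr$.*

If the LPRs are continuous, then $A$ is closed, so $u^*=\min A$ whenever $A$ is nonempty. This is Theorem 1 of Jiang et al. (2014), without its condition $L_1(1)\ge L_2(1)$.

The idea is to pair the candidate $(1,s)$ with $(2,c-s)$, for $a<s<b$. A feasible rule selects the first when $s>u_1$ and the second when $s<u_1$. No such rule can do better than to take the larger LPR from every pair, and $u^*$ does so. Appendix A writes this out in one display.

The point $b$ in (2.2) repairs a small omission in the original statement. Take uniform scores with $P(Q_k=1\mid S_k=s)=L_k(s)$, where

$$
L_1(s)=s,\qquad L_2(s)=\frac{1+s}{2},\qquad c=\frac14 .
$$

All the original hypotheses hold. Yet $L_1(s)\le1/4<L_2(c-s)$ on $[a,b]=[0,1/4]$, so $A$ is empty and $\min A$ does not exist. Here $ppr$ increases strictly with $u_1$, contrary to Case II of the original proof, and the maximizer is $u^*=b$.

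### 2.3. Several classes and fixed recall

For general $K$, call $\mathbf u$ an *LPR rule* if, for all classes $i,j$ and all $s,t\in[0,1]$,

$$
L_i(s)\ge L_j(t)\qquad\text{whenever } s>u_i \text{ and } t<u_j. \tag{2.3}
$$

These are the rules that select a top portion of the pooled LPR ranking, with ties between classes divided in any way.

**Theorem 2.** *Assume* C1 *and let $0\le c<K$. Subject to $\sum_ku_k=c$, the maximum of $ppr$ is attained, and the maximizers are exactly the LPR rules satisfying this constraint.*

The pooled recall rate is $prr=H(\mathbf u)/H(\mathbf 0)$, where $H(\mathbf 0)$ is the expected number of true labels.

**Corollary 1.** *Assume* C1 *and $H(\mathbf 0)>0$, and let $0<\rho\le1$. Subject to $prr=\rho$, the maximum of $ppr$ is attained, and every maximizer is an LPR rule. If $\rho<1$, every LPR rule with $prr=\rho$ is a maximizer.*

Thus LPR rules attain the optimal precision-recall curve. The last assertion excludes $\rho=1$ because a rule with full recall can go on to select candidates whose LPR is zero. Appendices B and C contain the proofs.

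### 2.4. Pairing, derivatives, and the Neyman-Pearson argument

The equality in (A.1) below is an integrated form of the derivative computed by Jiang et al. The two proofs differ in what follows it. Theirs locates the first zero of the derivative and examines the sign on either side, and then gives a second argument for the case of no zero. We bound the integrand by a pointwise maximum. This bound is attained for the same reason whether $u^*$ is interior or an endpoint, and it gives the optimal value along with the optimizer.

The shortest alternative known to us is the Neyman-Pearson, or multiplier, argument. In our notation it rests on the bound

$$
H(\mathbf u)\le q(K-c)+\sum_{k=1}^K\int_0^1\max\{L_k(s)-q,0\}\,ds,
$$

which holds for every level $q$. This is also a single pointwise inequality, but it is sharp only for a suitable $q$. To deduce Theorem 1, one must still produce that level and show that it separates the selected from the unselected candidates of both classes at $(u^*,c-u^*)$. At a boundary solution, $L_1(u^*)$ and $L_2(c-u^*)$ need not agree, so $q$ cannot simply be taken as their common value. Pairing removes this step, since (A.1) has no parameter to choose and its equality case is read from (2.2).

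## 3. Discussion and Conclusions

Our simplification concerns Theorem 1. For more than two classes, the pairing in Appendix B depends on the competing rule. That proof is a form of the familiar exchange argument of resource allocation (Ibaraki and Katoh (1988)). We include it so that the multi-class and fixed-recall claims of Jiang et al. are proved in full, and we do not claim that their content is new.

Condition C1 permits jumps, and these arise in natural models. In Class 2 of Simulation I of Jiang et al., the null scores are uniform on $[0,0.8]$ and the alternative scores have the increasing $\mathrm{Beta}(4,0.9)$ density. The LPR is nondecreasing and jumps to $1$ at the score $0.8$. This class satisfies C1 but not the original smoothness assumption.

As in the original theorem, our results concern population LPRs and rules that threshold each score. They do not address estimation error. When the LPRs are not monotone, an optimal selection need not threshold the original scores, and the more general Neyman-Pearson results of Section 1 are the appropriate tool.

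## Appendix

### A. Proof of Theorem 1

**Proof.** Let $C=H_1(b)+H_2(c-a)$. By C1, for every $u\in[a,b]$,

$$
\begin{aligned}
H_1(u)+H_2(c-u)&=C+\int_a^uL_2(c-s)\,ds+\int_u^bL_1(s)\,ds\\
&\le C+\int_a^b\max\{L_2(c-s),\,L_1(s)\}\,ds .
\end{aligned}
\tag{A.1}
$$

Since $L_1(s)-L_2(c-s)$ is nondecreasing in $s$, (2.2) shows that the maximum is $L_2(c-s)$ for $s<u^*$ and $L_1(s)$ for $s>u^*$. So the upper bound, which does not depend on $u$, is attained at $u=u^*$. $\square$

### B. Proof of Theorem 2

**Proof.** A maximizer exists because $H$ is continuous and the feasible set is nonempty and compact.

Let $\mathbf u$ be a feasible LPR rule and $\mathbf v$ any feasible rule. Since $\sum_k u_k=\sum_k v_k$, the intervals $(u_i,v_i)$ with $u_i<v_i$ have the same total length $m$ as the intervals $(v_j,u_j)$ with $v_j<u_j$. Lay each family end to end along $(0,m)$. Let $f(r)$ and $g(r)$ be the LPRs found at position $r$ in the first and second family, respectively. By (2.3), $f\ge g$ away from the finitely many endpoints. Hence

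$$
H(\mathbf u)-H(\mathbf v)=\int_0^m\{f(r)-g(r)\}\,dr\ge0 .
$$

Conversely, suppose that a feasible $\mathbf u$ violates (2.3), so that $L_i(s)<L_j(t)$ for some $s>u_i$ and $t<u_j$. Monotonicity forces $i\ne j$. Raise $u_i$ and lower $u_j$ by $\varepsilon=\min(s-u_i,\,u_j-t)>0$. The new rule is feasible, and $H$ changes by

$$
\int_{u_j-\varepsilon}^{u_j}L_j(r)\,dr-\int_{u_i}^{u_i+\varepsilon}L_i(r)\,dr\ \ge\ \varepsilon\{L_j(t)-L_i(s)\}>0 .
$$

So $\mathbf u$ is not a maximizer. $\square$

### C. Proof of Corollary 1

**Proof.** Put $h=\rho H(\mathbf 0)>0$. By continuity, the set of rules with $H=h$ is nonempty and compact, and it omits $(1,\ldots,1)$. On this set, maximizing $ppr$ means maximizing $\sum_ku_k$, so the maximum is attained.

Suppose a maximizer $\mathbf u$ is not an LPR rule. Theorem 2 gives a rule $\mathbf v$ with the same sum and $H(\mathbf v)>h$. Moving $\mathbf v$ along the segment toward $(1,\ldots,1)$ until $H=h$ strictly increases its sum, a contradiction.

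Now let $\rho<1$, and let $\mathbf u$ be an LPR rule with $H(\mathbf u)=h$. Suppose that $H(\mathbf v)=h$ and $\sum_k v_k>\sum_k u_k$, and put $\theta=\sum_k u_k/\sum_k v_k\in[0,1)$. The rule $\theta\mathbf v$ has the same sum as $\mathbf u$. Since each $L_k$ is nondecreasing,

$$
H(\theta\mathbf v)-h=\sum_{k}\int_{\theta v_k}^{v_k}L_k(s)\,ds\ \ge\ (1-\theta)\sum_k\int_0^{v_k}L_k(s)\,ds=(1-\theta)\{H(\mathbf 0)-h\}>0 .
$$

This contradicts Theorem 2, so $\mathbf u$ is a maximizer. $\square$
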